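# Distributed Throughput-optimal Scheduling with Per-link FIFO Queues in Multi-hop Wireless Networks with Flow Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scheduling in multi-hop wireless networks with fixed routes, unit-capacity links and an arbitrary conflict graph. Each link keeps one FIFO queue and has no flow, destination or hop-count information. Ji, Joo and Shroff gave two schemes for this setting, FLQ-MWS and FLQ-CSMA. Their guarantees require that the flows form no loops, and the second also assumes time-scale separation. The later Proportional Scheduler allows loops, but optimizes jointly over interfering links in every slot.

We give a MaxWeight scheme and a fully distributed CSMA scheme that are throughput-optimal for all fixed routes. Neither has a load-dependent parameter, and the CSMA scheme needs neither an exchange of queue lengths nor a time-scale separation assumption. At every strictly feasible load, the queue lengths are tight under stationary ergodic or positive recurrent Markovian arrivals. They have bounded moments of all orders under i.i.d. arrivals with finite moments of all orders.

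We also show that FLQ-MWS itself can fail when flows form loops. With periodic arrivals, a small rate-inflation parameter and suitable initial counters, its backlog can grow linearly at arbitrarily small load, however ties are broken.

## I. Introduction

A scheduler for a multi-hop wireless network decides which of the interfering links transmit in each slot. The back-pressure algorithm [2] stabilizes every strictly feasible load. To do so, it separates packets by flow or destination and compares queue lengths across nodes. A large network would be better served by a scheme that 1) uses no flow, destination or hop-count information, 2) keeps one First-In First-Out (FIFO) queue per link, and 3) exchanges no queue lengths or rates. We ask whether these three properties are compatible with throughput optimality for arbitrary fixed routes.

Ji, Joo and Shroff [1], building on [3], [4], feed a counter at each link, called a shadow queue, with $1+\epsilon$ times the link's average arrival rate. They schedule by MaxWeight on these counters, and prove throughput optimality when packets are separated or prioritized by hop count. For the FIFO version, FLQ-MWS, their proof needs an ordering of the links that increases along every route. That is, the flows must not form loops. The distributed version, FLQ-CSMA, needs this hypothesis and a time-scale separation assumption. In all of these schemes $\epsilon$ must be small relative to the unknown distance from the capacity boundary. Whether FLQ-MWS tolerates loops is left open in [1].

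Later work handled loops with different schedulers. Walton [5] and Li and Srikant [6] obtained throughput optimality from per-link queue lengths with randomized service inside each queue. The closest result to ours is that of Bramson, D'Auria and Walton [7]: the Proportional Scheduler is throughput-optimal with FIFO queues, arbitrary fixed routes and i.i.d. arrivals. It has properties 1) and 2), but in every slot it solves a concave program in the queue lengths of all links coupled by interference. Universal Max-Weight [8] relies on hop-count priorities.

Among distributed schemes, those based on carrier sensing (CSMA) are throughput-optimal for single-hop traffic [9], also without time-scale separation [10], [11]. The multi-hop versions in [9], [12] use per-flow or per-destination back-pressure. The decentralized protocol of [13] is analyzed in symmetric multi-hop networks and is not throughput-optimal. We know of no earlier throughput-optimal scheme with all three properties for general fixed routes.

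This paper makes three contributions.

First, we remove the no-loop hypothesis. We keep the queues and the MaxWeight rule of FLQ-MWS, with a fixed tie-breaking rule, and change the shadow arrivals to a rounded recent *peak* of the average arrival rate. The resulting scheme, PR-MWS, is throughput-optimal for all fixed routes, in the sense defined in Section II. It has no parameter $\epsilon$.

Second, we use the same estimate in a CSMA algorithm, PR-CSMA. It has all three properties and the same guarantee. The proof treats the actual CSMA dynamics, without time-scale separation.

Finally, we show that FLQ-MWS does need to be changed. We construct networks with periodic arrivals and arbitrarily small load in which its backlog grows linearly from a suitable initial state, for every $\epsilon\le10^{-3}$ and every tie-breaking rule.

Section II gives the model. Sections III and IV present the two schemes, Section V presents the counterexample, and Section VI concludes. The proofs are in the appendices.

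## II. System Model

The network has a set $\mathcal E$ of $N$ unit-capacity links and a symmetric interference relation. A schedule $M\in\{0,1\}^{\mathcal E}$ is feasible if no two active links interfere. Let $\mathcal M$ be the set of feasible schedules and $Co(\mathcal M)$ its convex hull. Each of finitely many flows $s$ has a fixed route that uses no link twice. We write $s\ni l$ if the route of $s$ contains $l$. Different routes may together form any number of loops.

Each link has one FIFO data queue, whose length at the end of slot $t$ is $Q_l(t)$. In slot $t=1,2,\dots$, every link active in the schedule $M(t)$ sends its head-of-line packet, if it has one. Exogenous and forwarded packets join their queues at the end of the slot, in any order that does not depend on the future. Let $A_l(t)$ count the packets that join queue $l$ in slots $1,\dots,t$. The initial state is finite and deterministic. We write $\|\cdot\|$ for the $L_1$-norm and $\mathbf 1$ for the all-ones vector.

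Let $F_s(t)$ count the exogenous arrivals of flow $s$ in slots $1,\dots,t$, and let $\lambda_s>0$ be its rate. For $\eta>0$, measure burstiness by
$$B_\eta(t)=\max_s\max_{0\le n\le t}\big\{|F_s(t)-F_s(t-n)-\lambda_sn|-\eta n\big\}.$$
We always assume (A1) below. The other two conditions give stronger conclusions.

- **(A1)** $F_s(t)/t\to\lambda_s$ almost surely, for each $s$.
- **(A2)** For each $\eta>0$, the family $\{B_\eta(t)\}_{t\ge0}$ is tight.
- **(A3)** For each $\eta>0$ and $p\ge1$, $\sup_t\mathbb E[B_\eta(t)^p]<\infty$.

Stationary ergodic arrivals satisfy (A2), by the ergodic theorem in reversed time. The irreducible positive recurrent Markovian arrivals of [1] also satisfy it, because starting such a chain in a given state conditions its stationary law on an event of positive probability. Condition (A3) holds for periodic arrivals. It also holds for i.i.d. arrivals with finite moments of all orders, by a union bound over $n$ and the $O(n^{p/2})$ bound on the $p$-th moment of a centered sum. Different flows need not be independent.

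The load of link $l$ is $\rho_l=\sum_{s\ni l}\lambda_s$, which we take to be positive. The optimal throughput region is
$$\Lambda^*=\{\lambda:\rho\in Co(\mathcal M)\}.$$
A vector $\lambda$ is strictly inside $\Lambda^*$ if, for some $\delta>0$,
$$\rho+2\delta\mathbf 1\in Co(\mathcal M).\tag{1}$$
We call a scheme **throughput-optimal** if, for every such $\lambda$ and every initial state:

- **(S1)** $\|Q(t)\|/t\to0$ almost surely;
- **(S2)** under (A2), the family $\{\|Q(t)\|\}_{t\ge0}$ is tight;
- **(S3)** under (A3), $\sup_t\mathbb E\|Q(t)\|^p<\infty$ for every $p\ge1$.

No scheme achieves (S1) outside $\Lambda^*$. Our schemes use the slot index, as do those of [1]. We therefore state stability directly for the data queues, and make no claim of positive recurrence for the scheduler's state.

## III. Scheduling with Peak-rate Shadow Queues

### A. Queue Structure and Scheduling Algorithm

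*Epoch* $n\ge1$ consists of the slots $n!\le t<(n+1)!$. For $t$ in epoch $n$, define the window $\mathcal W(t)=\{(n-1)!,\dots,t\}$. The *peak rate* of link $l$ is
$$m_l(t)=\min\Big\{1,\ \max_{u\in\mathcal W(t)}\frac{A_l(u)}{u}\Big\}.\tag{2}$$

As in [1], each link has a real-valued shadow queue $\hat Q_l$ with arrivals $\hat P_l(t)$, and
$$M(t)\in\arg\max_{M\in\mathcal M}\hat Q(t-1)\cdot M,\qquad \hat Q_l(t)=\big(\hat Q_l(t-1)-M_l(t)\big)^++\hat P_l(t).\tag{3}$$
FLQ-MWS is rule (3) with $\hat P_l(t)=(1+\epsilon)A_l(t)/t$.

**Peak-Rate MaxWeight Scheduler (PR-MWS):** Use (3), break ties by any fixed function of $\hat Q(t-1)$, and set
$$k_l(t)=1+\max_{u\in\mathcal W(t)}\lceil\hat Q_l(u-1)\rceil,\qquad \hat P_l(t)=\frac{\lceil k_l(t)\,m_l(t)\rceil+1}{k_l(t)}.\tag{4}$$

*Remark:* The shadow rate exceeds $m_l$ by between $1/k_l$ and $2/k_l$. This margin shrinks when the shadow queue grows, so it needs no tuning. Each windowed maximum takes two registers, one for the previous epoch and one for the current epoch. There are no regulators or additional data buffers.

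### B. Throughput Optimality

**Proposition 1.** *For every network in the model of Section II, with or without flow loops, PR-MWS is throughput-optimal in the sense of (S1)–(S3).*

The proof is in Appendices A and B. We outline it here.

A link observes only the traffic that reaches it. With loops, links could in principle block one another and keep underestimating their loads, and there is no first link at which to start an induction.

Within an epoch, however, the peak rates are bounded and nondecreasing. A late epoch therefore contains a long stretch on which they hardly move, and on part of this stretch the service rates are constant. An entropy inequality shows that, in a FIFO fluid network started empty with *any* constant service rates, a backlog forms only at a link whose observed arrivals exceed its total offered service. By (2) and (4), there is no such link. Almost all traffic has thus been delivered by the end of that part, and every link has observed its true load. The window preserves this observation throughout the next epoch. From then on the links are served faster than their loads, and the same entropy function shows that backlogs drain.

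The entropy function is that of Bramson [14], in the form used in [7], which also draws on Massoulié [15]. Here we need it also for service rates that may be below the loads. Scheduling from estimated rates is the idea of [1], [4]; see also [16].

## IV. Extension to a CSMA-based Distributed Algorithm

### A. Basic Scheduling Algorithm

We use the Q-CSMA mechanism of Ni, Tan and Srikant [17]. In each slot, random backoff and carrier sensing produce a feasible *decision schedule*. These schedules are i.i.d. and contain each link with probability at least some $\alpha_0>0$.

A link outside the decision schedule keeps its state. A link inside it becomes active with probability $p_l=e^{\theta_l}/(1+e^{\theta_l})$ if no interfering link was active in the previous slot, and is inactive otherwise. An active link with no packet sends a dummy. The random choices are independent of the arrivals.

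For fixed weights $\theta$, the schedule is a Markov chain with stationary distribution proportional to $e^{\theta\cdot M}$ on $\mathcal M$ [17, Proposition 1]. Let $\pi_l(\theta)$ be the stationary probability that $l$ is active.

### B. Distributed Implementation with Per-link Queues

**Peak-Rate CSMA (PR-CSMA):** Divide time into consecutive frames, where frame $j$ has $j$ slots. Use weights $\theta(j)$ in frame $j$, starting from $\theta(1)=0$. Let $\bar M_l(j)$ be the fraction of frame $j$ in which $l$ was active. At the end of the frame, link $l$ computes
$$\theta_l(j)+\frac1{\sqrt j}\Big(m_l+\frac1{1+e^{\theta_l(j)}}-\bar M_l(j)\Big),\tag{5}$$
with the current value of $m_l$ from (2). It truncates the result to $[-R_{j+1},R_{j+1}]$ to obtain $\theta_l(j+1)$, where $R_j=\log\log(j+15)$.

*Remark:* The update uses only the link's own arrival count, its own activity and the slot index. It does not require the network size or the slack $\delta$.

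**Proposition 2.** *For every network in the model of Section II, with or without flow loops, PR-CSMA is throughput-optimal in the sense of (S1)–(S3). No time-scale separation is assumed.*

The proof is in Appendix C. While $m$ is nearly constant, (5) is a perturbed gradient step for a strictly convex function. At the minimizer, each link is served strictly faster than $m_l$. The argument for Proposition 1 then applies.

The gradient update, and a margin that decreases with the weight, come from Jiang and Walrand [9]. Growing frames and decreasing steps are used in [10] for single-hop traffic. The additional difficulty here is that the arrivals a link observes depend on the scheduler itself.

## V. Instability of FLQ-MWS with Flow Loops

**Proposition 3.** *For every integer $h\ge10$, there is a network with deterministic periodic arrivals and $\lambda\in(3/h)\Lambda^*$ that has the following property. For each $\epsilon\in[0,10^{-3}]$, there are initial shadow queues such that FLQ-MWS, started with empty data queues, satisfies*
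$$\liminf_{t\to\infty}\|Q(t)\|/t>0$$
*under every tie-breaking rule.*

The proof is in Appendix D. If two links have equal rates but their arrival counts differ by a constant on average, their cumulative shadow arrivals under FLQ-MWS drift apart like $\log t$. We turn this drift into a clock that switches the surplus service of other links on and off. Two flows then take turns blocking each other in FIFO queues, with bursts that grow geometrically. In the same networks, Propositions 1 and 2 give bounded moments.

Blocking by bursts is the mechanism of the FIFO counterexamples in adversarial queueing [18], [19]. Here the scheduler itself produces the timing. The instability of MaxWeight in [20] concerns weights given by data queues, and so does not cover FLQ-MWS.

Periodic arrivals are functions of finite irreducible Markov chains, but in our example the per-slot counts are not themselves Markov chains, as they are taken to be in [1]. In particular, Proposition 3 does not decide the behavior of FLQ-MWS under i.i.d. arrivals.

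## VI. Conclusion

One FIFO queue per link, local counts and carrier sensing suffice for throughput optimality with arbitrary fixed routes. The way a link estimates its load matters: a running average can destabilize a network with loops, while the peak-rate schemes cannot. Our constants come from compactness arguments and the learning period may be very long, so we claim no delay improvement. Explicit delay bounds and dynamic routing are left open.

## Appendix A: Proof of Proposition 1

In Appendices A–C, fix the initial state, $\lambda$, and $\delta$ as in (1). Constants are deterministic. Call a random time *admissible* if it is almost surely finite and, when (A3) holds, has finite moments of all orders. Maxima and polynomials of admissible times are admissible. A statement holds *eventually* if it holds for all $t$ beyond an admissible time. By a union bound, this is the case if it fails at $t$ with probability $O(t^{-p})$ for every $p$.

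For each $\eta>0$, eventually
$$\max_s\max_{u\le t}|F_s(u)-\lambda_su|\le\eta t.\tag{6}$$
Condition (A1) gives this beyond a finite time. Under (A3), apply Markov's inequality, noting that the left side is at most $2B_{\eta/4}(t)+\eta t/2$.

Conservation of packets gives
$$\sum_{s\ni l}F_s(t)-\|Q(t)\|\le A_l(t)\le\sum_{s\ni l}F_s(t)+\|Q(0)\|.\tag{7}$$
For large $t$, the window $\mathcal W(t)$ begins after $\sqrt t$. Put $\bar\lambda=1+\sum_s\lambda_s$. Then, for each $\eta>0$, eventually
$$m(t)\le\rho+\eta\mathbf 1,\qquad \max_{u\le t}\|Q(u)\|\le\bar\lambda t.\tag{8}$$

The next definition isolates what we need from a scheduler.

**Definition 1.** The service is *steady* if there are a constant $\epsilon_0>0$ and an integer $J\ge1$ with the following property. For every $\zeta>0$, there are a constant $\eta>0$, an admissible time $\tau$, and random variables $Z(t)\ge0$ with $\sup_t\mathbb E[Z(t)^p]<\infty$ for all $p\ge1$, such that the implication below holds.

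Suppose that $\tau\le t_1<t_2$, that $(t_1,t_2]$ meets at most two epochs, and that $\|m(u)-m(t_2)\|_\infty\le\eta$ for all $u\in[t_1/2,t_2]$. Then there are rates $\mu(u)$, $u\in(t_1,t_2]$, constant on each of at most $J$ intervals, with $m(t_2)+\epsilon_0\mathbf 1\le\mu(u)\le\mathbf 1$ and
$$\Big|\sum_{u=t+1}^{t_2}\big(M_l(u)-\mu_l(u)\big)\Big|\le\zeta(t_2-t)+Z(t_2)\quad\text{for all } l \text{ and } t\in[t_1,t_2].\tag{9}$$

**Lemma 4.** *Steady service implies (S1)–(S3).*

Lemma 4 is proved in Appendix B. It remains to show that the service of PR-MWS is steady.

*Shadow queues.* Let $V(t)=\sum_l\hat Q_l(t)^2$. By (4), $\hat P_l(t)\le2$ and
$$\hat Q_l(t-1)\hat P_l(t)\le\hat Q_l(t-1)m_l(t)+2.$$
Eventually $m(t)\le\rho+\delta\mathbf 1$, and then (1) and (3) give
$$V(t)-V(t-1)\le5N+2\hat Q(t-1)\cdot\big(\hat P(t)-M(t)\big)\le9N-2\delta\|\hat Q(t-1)\|.\tag{10}$$
So $V$ falls by at least one in each slot that starts with $V>(5N/\delta)^2$, and never rises by more than $9N$. Since $V(t)\le(\|\hat Q(0)\|+2Nt)^2$ always, eventually $V(t)\le(5N/\delta)^2+9N$. Hence there is an integer constant $\bar k$ such that eventually $\hat Q_l(t)\le\bar k$ and $k_l(t)\le\bar k$ for all $l$.

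*Service rates.* Within an epoch, the integers $k_l$ and $\lceil k_lm_l\rceil$ are nondecreasing and at most $\bar k$. Thus $(t_1,t_2]$ splits into at most $J=4N\bar k+2$ intervals on which $\hat P$ is constant.

On one such interval $(a,b]$, the vector $\hat Q$ evolves by a fixed map. Its $l$-th coordinate stays in $[0,\bar k]$ and is congruent to $0$ or to $\hat Q_l(a)$ modulo $1/\bar k!$. So $\hat Q$ takes at most $\Omega=(2\bar k\cdot\bar k!+2)^N$ values there.

If $b-a\ge\Omega$, the states and schedules on this interval are periodic after at most $\Omega$ slots, with period at most $\Omega$. Let $\mu$ be the average schedule over a period. The shadow queues return to their values after a period, so $\mu\ge\hat P\ge m(u)+\mathbf 1/\bar k$ for $u\in(a,b]$. If $b-a<\Omega$, let $\mu=\mathbf 1$, which is at least $m(t_2)+\delta\mathbf 1$.

In both cases, the sum of $M_l(u)-\mu_l$ over any subinterval has absolute value at most $2\Omega$. Definition 1 therefore holds with $\epsilon_0=\eta=\min\{\delta,1/(2\bar k)\}$ and $Z(t)=2J\Omega$. ∎

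## Appendix B: Proof of Lemma 4

We first study the fluid model with constant service rates $\mu_l\in(0,1]$. A *class* is a pair $k=(s,l)$ with $s\ni l$. We write $k\in l$ and $\lambda_k=\lambda_s$. Let $a_k$, $d_k$ and $q_k$ be its cumulative arrivals, cumulative departures and content, and let $a_l,d_l,q_l$ be their sums over $k\in l$. The functions $a_k,d_k$ are Lipschitz, nondecreasing and zero at time zero. A *fluid model solution* satisfies the following.

- **(F1)** $q_k=q_k(0)+a_k-d_k\ge0$. For the first class of a route, $a_k(t)=\lambda_kt$. For any other class, $a_k$ equals the departure function of the preceding class.
- **(F2)** There are nondecreasing functions $\gamma_k\ge0$ with $\sum_{k\in l}\gamma_k(x)=x$ such that
$$d_k(t)=\gamma_k(d_l(t)),\qquad q_k(0)+a_k(t)=\gamma_k\big(q_l(0)+a_l(t)\big).$$
- **(F3)** Almost everywhere $\dot d_l\le\mu_l$, with equality where $q_l>0$.

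Condition (F2) expresses FIFO order: $\gamma_k(x)$ is the class-$k$ part of the first $x$ units in queue $l$.

**Lemma 5.**

*(a) For arbitrary rates $\mu_l\in(0,1]$, if $q(0)=0$, then $q_l(t)=(a_l(t)-\mu_lt)^+$ for all $l$ and $t$.*

*(b) For each $\sigma>0$ there is $C\ge1$ such that, whenever $\rho+\sigma\mathbf 1\le\mu\le\mathbf 1$, we have $\|q(t)\|\le C\|q(0)\|$ for all $t$, and $q(t)=0$ for $t\ge C\|q(0)\|$.*

Part (b) is Bramson's stability theorem [14]. We include a proof to obtain a constant that is uniform in $\mu$.

*Proof.* Put $f(x)=x\log x$ and $\Delta(x,y)=x\log(x/y)-x+y\ge0$. Define
$$g_l=\sum_{k\in l}f(\gamma_k'),\qquad E_l(t)=\int_{d_l(t)}^{d_l(t)+q_l(t)}g_l(x)\,dx,\qquad G_l(t)=\int_0^t1_{\{q_l>0\}}\,\Delta(\dot a_l,\mu_l)\,du.$$
By (F2) and the chain rule for monotone Lipschitz functions, almost everywhere
$$\sum_{k\in l}f(\dot d_k)=f(\dot d_l)+\dot d_l\,g_l(d_l),\qquad \sum_{k\in l}f(\dot a_k)=f(\dot a_l)+\dot a_l\,g_l(q_l(0)+a_l).$$
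Almost everywhere on $\{q_l=0\}$ we have $\dot a_l=\dot d_l$ and $\dot q_l=0$. On $\{q_l>0\}$, (F3) gives
$$f(\dot a_l)-f(\dot d_l)=\Delta(\dot a_l,\mu_l)+(1+\log\mu_l)\dot q_l.$$
The sum of $f(\dot a_k)-f(\dot d_k)$ over all classes telescopes along the routes. Let $o_s$ be the departure function of the last class of flow $s$. Integrating, we obtain
$$\sum_l\Big[G_l(t)+(1+\log\mu_l)\big(q_l(t)-q_l(0)\big)+E_l(t)-E_l(0)\Big]=\sum_s\int_0^t\big[f(\lambda_s)-f(\dot o_s)\big]du.\tag{11}$$

(a) By rescaling, take $t=1$, and evaluate all functions there. By Jensen's inequality, the right side of (11) is at most
$$\sum_s[f(\lambda_s)-f(o_s)]=\sum_k[f(a_k)-f(d_k)].$$
Jensen's inequality also gives $E_l\ge\sum_{k\in l}f(q_k)-f(q_l)$. The function $(d,q)\mapsto f(d+q)-f(d)-f(q)$ is concave and homogeneous of degree one, hence superadditive. Thus
$$\sum_{k\in l}[f(a_k)-f(d_k)-f(q_k)]\le f(a_l)-f(d_l)-f(q_l).$$
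Combining these three inequalities with (11) yields
$$\sum_l\big[G_l+(1+\log\mu_l)q_l-f(a_l)+f(d_l)\big]\le0.\tag{12}$$

If $q_l=0$, the $l$-th term is $G_l\ge0$. If $q_l>0$, let $b>0$ be the measure of the set of times in $[0,1]$ at which queue $l$ is positive. Then $\mu_lb\le d_l$, and the integral of $\dot a_l$ over that set is $\mu_lb+q_l$. The map $y\mapsto\Delta(y+q_l,y)$ is nonincreasing, so Jensen's inequality gives
$$G_l\ge\Delta(\mu_lb+q_l,\mu_lb)\ge\Delta(a_l,d_l).$$
The $l$-th term of (12) is therefore at least $q_l\log(\mu_l/d_l)$, which is nonnegative because $d_l\le\mu_l$. All terms must vanish. Hence $q_l>0$ implies $d_l=\mu_l$, while $q_l=0$ implies $a_l=d_l\le\mu_l$. This proves (a).

(b) Let
$$H=\sum_l(q_l\log\mu_l+E_l)-\sum_kq_k\log\lambda_k.$$
The log-sum inequality gives $H\ge\sum_lq_l\log(\mu_l/\rho_l)$. Also $E_l\le0$ and $\rho_l\le\mu_l\le1$. Consequently,
$$\|q\|\log(1+\sigma)\le H\le\|q\|\max_s\log(1/\lambda_s).\tag{13}$$
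Substituting $f(\lambda_s)-f(\dot o_s)\le(1+\log\lambda_s)(\lambda_s-\dot o_s)$ into (11) gives
$$H(t)+\sum_lG_l(t)\le H(0).\tag{14}$$
This proves the first assertion.

Now let $q(0)\ne0$, let $l$ be a longest queue at time zero, and let $b$ be the first time it empties. For $t\le b$ we have $\mu_lt=d_l(t)\le\rho_lt+\|q(0)\|$, so $b\le\|q(0)\|/\sigma$. Since $\Delta(x,y)\ge(y-x)^2/(2y)$ for $x\le y$,
$$G_l(b)\ge\Delta(\mu_lb-q_l(0),\mu_lb)\ge\frac{q_l(0)^2}{2b}\ge\frac{\sigma\|q(0)\|}{2N^2}.$$
By (13) and (14), $H$ falls by a fixed factor within a time proportional to $H(0)$. Restart at time $b$ and repeat. The elapsed times are bounded by a geometric series, so $q$ reaches zero by time $C\|q(0)\|$. It stays there by (14). ∎

We next transfer Lemma 5 to the packet network. Call an interval $(t_0,t_0+T]$ *$\eta$-regular with rates $\mu(\cdot)$* if $T\ge1/\eta$ and, for all $s$, $l$ and $0\le n\le T$,
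$$|F_s(t_0+n)-F_s(t_0)-\lambda_sn|\le\eta T,\qquad\Big|\sum_{u=t_0+1}^{t_0+n}\big(M_l(u)-\mu_l(u)\big)\Big|\le\eta T.$$

**Lemma 6.** *Fix $\epsilon_0>0$ and $J$. The following statements hold on every sample path.*

*(a) For each $\xi>0$ there is $\eta_a>0$ with this property. Suppose the interval is $\eta_a$-regular with constant rates $\mu_l\in[\epsilon_0,1]$, that $\|Q(t_0)\|\le\eta_aT$, and that $A_l(t_0+T)-A_l(t_0)\le\mu_lT$ for all $l$. Then $\|Q(t_0+T)\|\le\xi T$.*

*(b) There are $\kappa,\eta_b\in(0,1)$ with this property. Suppose the interval is $\eta_b$-regular with rates $\rho+\frac{\epsilon_0}2\mathbf 1\le\mu(u)\le\mathbf 1$ that have at most $J$ constant pieces, and that $\|Q(t_0)\|\le3\kappa T$. Then $\|Q(t_0+T)\|\le\kappa T$.*

*Proof.* For (b), take $C$ from Lemma 5(b) with $\sigma=\epsilon_0/2$, and put $\kappa=1/(3JC^J)$.

If either statement fails, there is a sequence of counterexamples with $\eta\to0$, and hence $T\to\infty$. Move $t_0$ to zero. Let $\Gamma_k(x)$ count the class-$k$ packets among the first $x$ packets that are in, or subsequently join, their queue. Beyond the last such packet, assign all further positions to one class. FIFO order gives (F2) exactly for these counts.

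Interpolate linearly and divide time and mass by $T$. The exogenous arrivals converge uniformly, and the departure functions and the $\Gamma_k$ are 1-Lipschitz. Along a subsequence, they converge together with the initial contents, the rates and their breakpoints. The limit satisfies (F1) and (F2). On a compact interval where a limiting queue is positive, the prelimit queue is nonempty for large $T$ and uses all offered service. So (F3) holds on each constant piece.

In case (a), the limit has $q(0)=0$ and $a_l(1)\le\mu_l$. Lemma 5(a) gives $q(1)=0$, a contradiction.

In case (b), some piece has length at least $1/J$. At its start, $\|q\|\le3\kappa C^{J-1}=1/(JC)$. By Lemma 5(b), the network empties within that piece and stays empty. Again $q(1)=0$, a contradiction. ∎

We now prove Lemma 4 in two steps.

**Step 1: the peak rates approach the loads.** Fix $\xi>0$ and take $\eta_a\le\epsilon_0$ from Lemma 6(a). Choose an integer $K\ge2$ with $\bar\lambda/(K-1)\le\eta_a$. Apply Definition 1 with $\zeta=\eta_a/(4K^J)$ to obtain $\eta$, $\tau$ and $Z$. Eventually $Z(t)\le\zeta t$. The following argument applies to every epoch $n$ for which $n!$ exceeds a suitable admissible time.

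The epoch contains more than $N/\eta$ intervals of the form $[\,n!(2K^J)^i,\ n!(2K^J)^{i+1}]$. Each $m_l$ is nondecreasing in the epoch and lies in $[0,1]$. On one of these intervals, therefore, every $m_l$ varies by at most $\eta$. Write that interval as $[t_1/2,t_2]$, where $t_2=K^Jt_1$, and take the rates $\mu(\cdot)$ from Definition 1.

These rates change at most $J-1$ times. They are thus constant on one of the $J$ intervals $(K^it_1,K^{i+1}t_1]$, $0\le i<J$. Call it $(y,Ky]$, and let $T=(K-1)y\ge t_1$.

By (9), the service deviations on this interval are at most $4\zeta t_2\le\eta_aT$. With (6), the interval is $\eta_a$-regular. By (8), $\|Q(y)\|\le\bar\lambda y\le\eta_aT$. Also $m_l(t_2)<1$ and $Ky\in\mathcal W(t_2)$, so
$$A_l(Ky)\le m_l(t_2)Ky\le m_l(t_2)T+y\le\big(m_l(t_2)+\epsilon_0\big)T\le\mu_lT.$$
Lemma 6(a) gives $\|Q(Ky)\|\le\xi Ky$. By (6) and (7), $A_l(Ky)/(Ky)\ge\rho_l-2\xi$ for every $l$.

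The slot $Ky$ lies in the window of every slot of epoch $n+1$. Together with (8), this shows that for each $\xi>0$, eventually
$$\|m(t)-\rho\|_\infty\le2\xi.\tag{15}$$

**Step 2: a bound on the backlog.** Take $\kappa,\eta_b$ from Lemma 6(b), and now apply Definition 1 with $\zeta=\eta_b/12$. Put $t_2=t$ and $t_1=\lfloor\kappa t/(2\bar\lambda)\rfloor$. By (15), eventually the hypotheses of Definition 1 hold and the resulting rates are at least $\rho+\frac{\epsilon_0}2\mathbf 1$.

Let $Y=1+B_\zeta(t)+Z(t)$, $n_0=t-t_1$ and $n_{i+1}=\lceil n_i/2\rceil$. By (8), $\|Q(t-n_0)\|\le\kappa n_0$.

Suppose that $\|Q(t-n_i)\|\le\kappa n_i$ and $n_i\ge12Y/\eta_b$. The interval $(t-n_i,t-n_{i+1}]$ has a length $T$ with $n_i/3\le T\le n_{i+1}$. Its arrival and service deviations are at most $2\zeta n_i+2Y\le\eta_bT$, and $T\ge1/\eta_b$. Lemma 6(b) then gives $\|Q(t-n_{i+1})\|\le\kappa n_{i+1}$.

At the first index with $n_i<12Y/\eta_b$, we obtain
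$$\|Q(t)\|\le\kappa n_i+\sum_s\big[(\lambda_s+\zeta)n_i+B_\zeta(t)\big]\le C'Y$$
for a constant $C'$. Earlier times are covered by (8). Thus, for some admissible $\tau'$ and all $t$,
$$\|Q(t)\|\le\bar\lambda\tau'+C'\big(1+B_\zeta(t)+Z(t)\big).$$
This gives (S2) and (S3). It also gives (S1), because $B_\zeta(t)=o(t)$ and $Z(t)=o(t)$ almost surely. ∎

## Appendix C: Proof of Proposition 2

By Lemma 4, it suffices to show that the service is steady. We do so with $J=1$.

**Step 1: concentration.** Fix weights with $\|\theta\|_\infty\le R$. From any state, the CSMA chain is at the empty schedule after $N$ steps with probability at least
$$\alpha(R)=\big(\alpha_0(1+e^R)^{-N}\big)^N.$$
Indeed, it suffices that at step $i$ the decision schedule contains the $i$-th link and all its members become inactive. By Doeblin's bound, the function
$$\psi_l(M)=\sum_{i\ge1}\big(\mathbb E_\theta[M_l(i)\mid M(0)=M]-\pi_l(\theta)\big)$$
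is bounded in absolute value by $L(R)=N/\alpha(R)$. In a frame with weights $\theta$,
$$M_l(u)-\pi_l(\theta)+\psi_l(M(u))-\psi_l(M(u-1))$$
is a martingale difference bounded by $3L(R)$.

Let $\theta^u$ be the weights used in slot $u$; they are determined before that slot. Put
$$Y^R_l(u)=\big(M_l(u)-\pi_l(\theta^u)\big)1_{\{\|\theta^u\|_\infty\le R\}}.$$
A deterministic interval $I$ of $n$ slots meets at most $\sqrt{2n}+2\le4\sqrt n$ frames. In each frame, the $\psi_l$ terms telescope to at most $2L(R)$ in absolute value. The Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\Big|\sum_{u\in I}Y_l^R(u)\Big|>8L(R)\sqrt n+x\Big)\le2\exp\Big(-\frac{x^2}{18L(R)^2n}\Big).\tag{16}$$
Apply this to frame $j$ with $R=R_j$. Since $L(R_j)$ is polylogarithmic in $j$, for each $\eta>0$ we eventually have
$$\|\bar M(j)-\pi(\theta(j))\|_\infty\le\eta.\tag{17}$$

**Step 2: the target weights.** For $m$ in the compact set $\mathcal R=\{m:0\le m\le\rho+\delta\mathbf 1\}$, define
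$$\Phi_m(\theta)=\log\sum_{M\in\mathcal M}e^{\theta\cdot M}-m\cdot\theta+\sum_l\log(1+e^{-\theta_l}).$$
This function is strictly convex, and
$$\partial_l\Phi_m(\theta)=\pi_l(\theta)-m_l-\frac1{1+e^{\theta_l}}.$$
The first term of $\Phi_m$ is at least $\max_M\theta^+\cdot M\ge(\rho+2\delta\mathbf 1)\cdot\theta^+$, and the last is at least $\|(-\theta)^+\|$. Hence $\Phi_m(\theta)\ge\delta\|\theta\|$, while $\Phi_m(0)\le2N$.

The unique minimizer $\theta^*(m)$ therefore satisfies $\|\theta^*(m)\|\le2N/\delta$, and it is continuous in $m$. With $R^*=1+2N/\delta$ and $\epsilon_0=1/(1+e^{R^*})$,
$$\pi(\theta^*(m))\ge m+\epsilon_0\mathbf 1.\tag{18}$$

**Step 3: tracking.** Given $\zeta>0$, let $r=\min\{1/2,\zeta/(4\sqrt N)\}$. By compactness and strict convexity, there is $c>0$ such that $\Phi_m(\theta)-\Phi_m(\theta^*(m))\ge cr$ whenever $m\in\mathcal R$ and $\|\theta-\theta^*(m)\|_2=r$. Convexity then gives
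$$\nabla\Phi_m(\theta)\cdot(\theta-\theta^*(m))\ge c\|\theta-\theta^*(m)\|_2\quad\text{if }\|\theta-\theta^*(m)\|_2\ge r.\tag{19}$$

Set $\eta=c/(4\sqrt N)$. Consider $t_1,t_2$ as in Definition 1, with $t_1$ beyond a sufficiently large admissible time. Then $m=m(t_2)\in\mathcal R$. Write $\theta^*=\theta^*(m)$ and $e_j=\|\theta(j)-\theta^*\|_2$.

For a frame that ends in $[t_1/2,t_2]$, the update direction in (5) has Euclidean norm at most $2\sqrt N$. By (17) and the hypothesis on $m(\cdot)$, it differs from $-\nabla\Phi_m(\theta(j))$ by at most $2\eta\sqrt N=c/2$. For large $j$ the truncation box contains $\theta^*$, so truncation does not increase the distance to $\theta^*$. Thus $e_{j+1}\le e_j+r$, and by (19),
$$e_j\ge r\quad\Longrightarrow\quad e_{j+1}^2\le e_j^2-\frac{cr}{\sqrt j}+\frac{4N}j\le e_j^2-\frac{cr}{2\sqrt j}.$$
Over the frames contained in $[t_1/2,t_1]$, the sum of $j^{-1/2}$ is of order $t_1^{1/4}$, whereas $e_j^2=O((\log\log t_1)^2)$. So $e_j<r$ in one of these frames. It follows that $e_j\le2r$ in every frame that meets $(t_1,t_2]$.

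Take $\mu=\pi(\theta^*)$, which has the required lower bound by (18). The partial derivatives of $\pi_l$ are covariances of indicators, so they are at most one in absolute value. For $u\in(t_1,t_2]$ we thus have $|\pi_l(\theta^u)-\mu_l|\le2r\sqrt N\le\zeta/2$ and $\|\theta^u\|_\infty\le R^*$. Hence (9) holds with
$$Z(t)=\max_l\max_{0\le n\le t}\Big\{\Big|\sum_{u=t-n+1}^tY_l^{R^*}(u)\Big|-\frac{\zeta n}2\Big\}.$$
The event $Z(t)>x$ requires one of these sums to exceed $\zeta n/2$ in absolute value for some $n>x$. By (16), $Z(t)$ has an exponential tail, uniformly in $t$. The service is steady. ∎

## Appendix D: Proof of Proposition 3

Throughout, the scheduler is (3) with $\hat P_l(t)=(1+\epsilon)A_l(t)/t$ and $0\le\epsilon\le10^{-3}$. We first build a gadget that controls the service of one link $l$.

Let $n=10^5$ and $\omega=1/n$. The gadget consists of $l$, four groups $U_1,U_2,V_1,V_2$ of $n$ auxiliary links each, and a group $O$ of $13nh$ auxiliary links. Its only conflicts are these:

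- every link of $U_1$ interferes with every link of $U_2$, and likewise for $V_1$ and $V_2$;
- $l$ interferes with every link of $U_1\cup V_1$;
- every link of $O$ interferes with every gadget link outside $O$.

Each auxiliary link carries its own single-hop flow. The cumulative arrivals are $401\lceil t/(401h)\rceil$ in $U_1$ and $V_1$, and $\lceil t/h\rceil$ in $U_2$, $V_2$ and $O$. Their difference $g(t)$ is periodic, lies in $[0,400]$ and has mean $200$. Put
$$\phi(t)=(1+\epsilon)\sum_{i=1}^t\frac{g(i)}i=200(1+\epsilon)\log t+\text{const}+O(1/t).\tag{20}$$
The *phase* of slot $t$ is $\phi(t-1)$ modulo one.

**Lemma 7.** *There are constants $\kappa$ and $r_0>0$, depending only on $h$, with the following property. Suppose that $r\le r_0$, that $l$ starts empty and receives no packet before slot $1/r$, and that $\hat P_l(t)\le3r$ for all $t$. Let $I=[\alpha,\alpha+\ell)$ be an arc of $\mathbb R/\mathbb Z$ with $1/6\le\ell\le5/6$. There are initial shadow queues for the gadget, depending only on $I$, such that under every tie-breaking rule:*

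*(a) in any interval of slots whose phases lie in $I$, link $l$ is active at most $3n+\sum_t\hat P_l(t)$ times, the sum being over that interval;*

*(b) in any $\kappa$ consecutive slots whose phases are at distance at least $2\omega$ from $I$, link $l$ is active at least once, provided its data queue is nonempty at their start.*

*Proof.* We start the auxiliary shadow queues positive and equal within each group. They remain positive. A MaxWeight schedule is therefore either $O$ or some $U_i\cup V_j$, with $l$ possibly added to $U_2\cup V_2$. In particular, the queues remain equal within each group. Call a slot *open* if $O$ is not chosen. Write
$$u=\hat Q_{U_1}-\hat Q_{U_2},\qquad v=\hat Q_{V_1}-\hat Q_{V_2},\qquad w=\hat Q_l.$$

Let $\psi(t)=\phi(t)-\alpha-\ell$ and $D=1-\ell-\omega$. Initially, take $w=0$, $\hat Q_O=1$ and $\hat Q_{U_1}+\hat Q_{U_2}=\hat Q_{V_1}+\hat Q_{V_2}=2$. Choose $u,v\in[-1,1]$ with $u\equiv\psi(0)$ and $v\equiv\psi(0)+1-D$ modulo two.

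Comparing schedules gives the following rules, and the same rules for $V_1,V_2$ and $v$:
$$U_1\text{ is served only if }u\ge0,\qquad U_2\text{ is served only if }nu\le wM_l.\tag{21}$$

*Preliminary bounds.* Take $3r_0\le1/h$. After a constant time, all shadow rates in the gadget are at most $2/h\le1/5$. Three schedules cover the gadget, so the rates $1/3$ are feasible. The quadratic drift argument of (10) bounds all its shadow queues, at all times, by an integer $\bar Q$ depending only on $h$. Since $\hat Q_{U_2}$ receives at least $1/h$ per slot, any $h\bar Q+1$ consecutive slots contain an open slot.

After a constant time $T_*$, the function $\phi$ thus increases by at most $\omega/2$ between successive open slots. Set $\kappa=(h\bar Q+1)(2\bar Q+2)$, and require also $3r_0\kappa\le1$ and $1/r_0>T_*$.

*Invariants.* We show by induction on time that $w\le3n$, and that a queue in $U_1,U_2,V_1$ or $V_2$ is at least one whenever it is served.

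Suppose this holds so far. The two pair sums then have a common value $\Sigma$. In an open slot, the chosen weight is at most $2n\Sigma+3n$. It is at least the weight of $O$, which is at least $13n$. Thus $\Sigma\ge5$. By (21), a served queue is at least $(\Sigma-3)/2\ge1$.

So $u$ and $v$ change by exactly $\pm1$ through service in each open slot, and by the increments of $\phi$ through arrivals. By (21), they never fall below $-1$. After $T_*$, if $l$ is inactive in an open slot, then $u$ at the start of the next open slot is at most $\max\{u-1,1\}+\omega/2$, and likewise for $v$. We obtain the following property.

**(P)** After $T_*$, any $\kappa$ consecutive slots in which $l$ is inactive contain two successive open slots that start with $u,v\in[-1,1+\omega/2]$.

In either of these slots, the inactivity of $l$ implies $w\le n(u^++v^+)\le2.5n$. Hence, while $w>2.5n$, link $l$ is active at least once in every $\kappa$ slots, and $w$ receives at most $3r\kappa\le1$ in that time. As $w=0$ up to time $T_*$, we have $w\le2.5n+1\le3n$. This closes the induction.

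*The two modes.* Let $\chi\in[0,1)$ be the fractional part of $\psi$. At all times, modulo two,
$$(u,v)\equiv(\chi,\ \chi+1-D)\quad\text{or}\quad(u,v)\equiv(\chi-1,\ \chi-D).\tag{22}$$
The two cases alternate at open slots as long as $\psi$ does not cross an integer.

If the phase lies in $I$, then $\chi\in[D+\omega,1)$. Since $u,v\ge-1$, (22) gives $\max\{u,v\}\ge\omega$. By (21), $l$ is active only if $w\ge n\omega=1$. Each activation then removes a full unit from $w$, which proves (a).

In the situation of (b), we have $\chi\in[\omega,D-\omega]$ and $w>0$ throughout, and the time is past $T_*$. Suppose $l$ is never active. One of the two slots in (P) is in the second case of (22). There the bounds in (P) force $u=\chi-1<0$ and $v=\chi-D<0$. MaxWeight must then choose $U_2\cup V_2\cup\{l\}$, a contradiction. ∎

**The network.** Take six node-disjoint *shared* links $z_1,\dots,z_6$ and two flows that visit them in the orders
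$$x:\ z_4,z_5,z_6,z_1,z_2,z_3,\qquad\quad y:\ z_1,z_2,z_3,z_4,z_5,z_6.$$
Between consecutive shared links, each flow has a private path of two links: a *relay*, followed by a *gate*. Relays interfere with nothing, so a nonempty relay is always active. Every shared link and every gate has its own gadget. Different gadgets do not interfere, so MaxWeight acts separately on each.

Choose $r\le\min\{r_0,10^{-9}/\kappa\}$ with $1/r$ an integer. Let $t_0$ be a sufficiently large multiple of $300/r$, and set
$$F_y(t)=\lfloor rt\rfloor,\qquad F_x(t)=\lfloor rt\rfloor+\frac{rt_0}{300}\Big\lfloor\frac t{t_0}\Big\rfloor.$$
All arrivals are periodic and every link load is at most $1/h$. Since three schedules cover each gadget, $\lambda\in(3/h)\Lambda^*$. The shadow rates are at most $1.005r$ at gates and $2.01r$ at shared links, so Lemma 7 applies.

**The stages.** Let $t_j$ be the first time $t\ge t_0$ with $\phi(t)\ge\phi(t_0)+j/6$. *Stage* $j\ge1$ is the interval $(t_{j-1},t_j]$. Its *type* is $j$ modulo six, taken in $\{1,\dots,6\}$. Let $T_j$ be its length and put $\nu_j=rT_j$. By (20), for large $t_0$ and uniformly in $\epsilon$,
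$$\frac{t_{j-1}}{1250}\le T_j\le\frac{t_{j-1}}{1150},\qquad T_j\le T_{j+1}\le1.001\,T_j.\tag{23}$$

Flow $x$ *leads* in types 1, 2, 3, and flow $y$ leads in types 4, 5, 6. Call a link *slow* in a stage if the stage's phases lie in that link's arc $I$. We choose the arcs as follows.

- The shared link $z_i$ is slow exactly in type $i$.
- A gate is slow in type $i$ unless its flow leads and the gate precedes $z_i$ on that flow's route.

Each arc consists of one, three, four or five consecutive types, as Lemma 7 requires.

**One stage.** Consider stage $i\in\{1,2,3\}$. At its start, let $X_i$ and $Y_i$ be the numbers of packets of $x$ and $y$ that are in the network and have not yet joined $z_i$. Define $Y_4$ in the same way at the start of stage 4. Since $t_0$ is large, additive constants, including $3n$, are negligible compared with $\nu_i$.

None of the at most 15 links that precede $z_i$ on the route of $x$ is slow. By (20), Lemma 7(b) applies to the gates and shared links among them, except during the first and last $T_i/4000$ slots. Each of these links holds at most $3rt_{i-1}$ packets. A packet therefore crosses them all within a further $45\kappa rt_{i-1}\le T_i/2000$ slots. So all $X_i$ packets join $z_i$ during the first $T_i/1000$ slots of the stage.

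Suppose $X_i\ge2.5\nu_i$. Link $z_i$ is slow, so it sends at most $2.02\nu_i$ packets during the stage. By FIFO order, no packet that joins it after the first $T_i/1000$ slots leaves it during the stage.

The gates of $y$ are slow. Hence at most $0.002\nu_i$ of the $Y_i$ packets join $z_i$ during that initial part. At least $0.998\nu_i$ new packets of $y$ enter the network in the rest of the stage. Thus
$$Y_{i+1}\ge Y_i+0.99\nu_i.\tag{24}$$
For $i<3$, the gate of $x$ that feeds $z_{i+1}$ is slow and sends at most $1.006\nu_i$ packets. Meanwhile at least $\nu_i-1$ packets of $x$ enter the network. Thus
$$X_{i+1}\ge X_i-0.01\nu_i.\tag{25}$$

**Induction.** The batch at time $t_0$ gives $X_1\ge rt_0/300\ge2.9\nu_1$. By (23) and (25), $X_i\ge2.5\nu_i$ for $i=1,2,3$. By (23) and (24),
$$Y_4\ge2.97\nu_1\ge2.9\nu_4.$$
This is the starting condition with the two flows exchanged and the indices shifted by three. The arrival and service estimates used above hold for both flows, so the argument repeats indefinitely.

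At the start of every stage $j$, at least $2.5\nu_j$ packets of the leading flow have yet to cross the slow shared link, and at most $2.02\nu_j$ cross it during the stage. Hence $\|Q(t)\|\ge0.48\nu_j$ throughout stage $j$. By (23), $\|Q(t)\|\ge rt/3000$ for all $t>t_0$. ∎
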